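\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\eps{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rem}{rem}

\begin{document}

\begin{center}
{\LARGE\bfseries An augmented Lagrangian method with optimal condition-free complexity on analytic families, using complex evaluations\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
Newton-type methods identify the active set and converge quadratically only in a neighborhood of a solution, which is unknown and may be arbitrarily small. We determine the cost of reaching it. We consider nonconvex problems in $n$ variables, with equality constraints and finite bounds, that depend analytically on the variables and on finitely many parameters in a compact box. The functions are black boxes that can be evaluated exactly at complex points near the box of the variables. We give an augmented Lagrangian method with one integer tuning parameter, to be taken large enough for the family. On every feasible member, it finds a $\delta$-feasible, $\delta$-stationary and globally $\delta$-optimal point with
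\[
O\left(\frac{(\log\log(1/\delta))^{n}}{(\log\log\log(1/\delta))^{n-1}}\right)
\]
evaluations. The constant is not explicit, but it is the same for all members of the family, and no constraint qualification or second-order condition is needed. If the global minimizer is unique and satisfies linear independence and strict complementarity, the same bound holds for identifying its active set, with $\delta$ the size of the identification neighborhood, measured in residuals. For both tasks this order is optimal: for any countable collection of deterministic algorithms, there is a family on which none has a better uniform bound.

\bigskip
\noindent\textbf{Keywords.} Augmented Lagrangian methods. Active-set identification. Evaluation complexity. Global optimization. Analytic functions.

\bigskip
\noindent\textbf{MSC subject classifications.} 90C30. 90C26. 90C60. 65K05.

\section{Introduction}\label{sec:intro}

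We study how many function evaluations are needed to solve, and to find the active bounds of, the problem
\begin{equation}\label{prob}
\begin{array}{ll}
\min & f(x)\\ & h(x)=0\\ & \ell\le x\le u,
\end{array}
\end{equation}
where $\ell,u\in\R^n$, $\ell_i<u_i$, and $f$ and $h=(h_1,\dots,h_p)$ are real analytic near $X:=[\ell,u]$.

Safeguarded augmented Lagrangian methods~\cite{ABMS} converge under weak assumptions, and they find global minimizers when their subproblems are solved globally~\cite{BFM}. Cristofari, Di Pillo, Liuzzi and Lucidi~\cite{CDLL} combined this framework with an active-set estimate and a Newton step derived from~\cite{FL}. Under strict complementarity, their estimate is exact in some neighborhood of a solution. They asked for a description of that neighborhood which would lead to a bound on the work needed to identify the active set.

The difficulty is that the neighborhood can shrink to nothing as the data approach a degenerate problem. Local results are of no help outside it. This applies also to results that allow degeneracy, such as the identification rules of~\cite{FFK} and the endgames for singular solutions in~\cite{MSW,KKZ}. The general worst-case bounds for augmented Lagrangian methods~\cite{BM,GY} do not involve the neighborhood, but the number of evaluations is a power of the reciprocal of the tolerance~$\delta$. Explicit identification bounds are known for convex problems, in terms of growth constants and margins of the instance~\cite{NSH,DILY}.

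We know of two ways to obtain smaller bounds that are free of condition numbers. For polynomial data with known coefficients, Renegar~\cite{Ren} showed that $O(\log\log(1/\delta))$ arithmetic operations suffice when the dimension and the degrees are fixed. This is the closest earlier result. For general analytic data, one can replace the functions by polynomial interpolants (see, e.g.,~\cite{Tre}), which takes $O(\log^n(1/\delta))$ evaluations.

Here we consider \emph{analytic families}: problems~\eqref{prob} depending analytically on finitely many parameters in a compact box. A model written with polynomials, exponentials and trigonometric functions, with its numerical data ranging over bounded intervals, is an example. Such a family may contain degenerate problems and problems arbitrarily close to them. With $\lambda$ of the order of $\log\log(1/\delta)$, put
\[
\Phi(\lambda):=\frac{\lambda^n}{(\log\lambda)^{n-1}}.
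\]
Our contribution has two parts. First, we give an augmented Lagrangian method that solves every feasible member of a family globally, to accuracy $\delta$, with at most $C\,\Phi(\lambda)$ evaluations, where $C$ does not depend on the member (Theorem~\ref{thm:upper}). The method needs to know only one sufficiently large integer about the family. Call a member regular if it has a unique global minimizer, satisfying linear independence and strict complementarity. On such members the estimate of~\cite{CDLL} becomes exact within the same bound, with $\delta$ the distance from the parameter to the nonregular ones (Corollary~\ref{cor:id}).

Second, we show that the order $\Phi(\lambda)$ cannot be improved by deterministic black-box methods, either for solving the problem or for identifying the optimal active set (Theorem~\ref{thm:lower}). The hard instances are regular and satisfy the strong second-order sufficient condition. So, for $n\ge2$, the bound $O(\log\log(1/\delta))$ suggested by quadratic convergence cannot be made uniform over all analytic families.

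These are results on evaluation complexity in fixed dimension and exact arithmetic. The constant $C$ may be very large, and we do not propose the method for practical use. The method evaluates the functions at complex points near $X$. Its inner solver and penalty schedule differ from those of~\cite{CDLL}, so the upper bound does not apply to that algorithm. The lower bound allows complex points and derivatives of any fixed order, and thus covers the usual deterministic methods.

The inner solver is a numerical form of the elimination by Weierstrass preparation of Denef and van den Dries~\cite{DD}. Weierstrass charts that are uniform in a family were used by Binyamini and Novikov~\cite{BN}, and the link between valency and growth is classical~\cite{Hay,RY}. Our one-variable iteration is an interpolatory method~\cite{Tra} applied to a polynomial factor of an analytic function; see~\cite{SS} for a related approach. The lower bound nests $n$ copies of the adversary argument of Brent, Winograd and Wolfe~\cite{BWW}, each hidden from the algorithm by the preceding ones.

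Section~\ref{sec:prelim} fixes the model and bounds the identification neighborhood. Section~\ref{sec:sub} constructs the inner solver. Section~\ref{sec:alg} states the algorithm and proves the upper bound, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} contains final remarks.

\section{Notation and Preliminary Results}\label{sec:prelim}

For vectors, $\|\cdot\|$ is the sup-norm. For a polynomial, $\|\cdot\|_1$ is the sum of the moduli of its coefficients. We write $I^m:=[-1,1]^m$ and $D_t^m:=\{z\in\C^m:\|z\|<t\}$. Logarithms are in base $2$. We set
\[
E(\lambda):=2^{-2^{\lambda}},
\]
so that $E(\lambda+1)=E(\lambda)^2$, and we let $\lambda(\delta)$ be the least integer $\lambda\ge4$ with $E(\lambda)\le\delta$. The letter $C$ denotes a large integer constant that may change from line to line. It may depend on the family under discussion, but never on its member or on the accuracy.

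The Lagrangian and the augmented Lagrangian are
\[
L(x,\mu):=f(x)+\mu^Th(x),\qquad L_a(x,\mu;\eps):=L(x,\mu)+\frac1\eps\sum_{i=1}^p h_i(x)^2 .
\]
With ${\cal P}_X$ the projection onto $X$, stationarity is measured by $R(x,v):=\|x-{\cal P}_X(x-v)\|$.

\begin{definition}
Let Problem~\eqref{prob} be feasible, with global minimum $f^*$. A pair $(x,\mu)\in X\times\R^p$ is a \emph{$\delta$-solution} if
\[
\|h(x)\|\le\delta,\qquad R(x,\nabla_xL(x,\mu))\le\delta,\qquad f(x)\le f^*+\delta .
\]
\end{definition}

\subsection{Analytic Families}

Let $\Omega\subset\C^n$ be an open semialgebraic neighborhood of $X$.

\begin{definition}
An \emph{analytic family} consists of a compact box $\Theta\subset\R^s$ and of functions $f(x,\theta)$ and $h(x,\theta)$ that are holomorphic near $\Omega\times\Theta$ and real at real points. Its \emph{members} are the problems~\eqref{prob} obtained by fixing $\theta\in\Theta$.
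\end{definition}

Functions that are real analytic near $X\times\Theta$ define such a family for some $\Omega$. An algorithm knows $X$, $\Omega$ and $p$, and learns about the member only through evaluations. An \emph{evaluation} at $z\in\Omega$ returns $f$, $h$ and their $x$-derivatives up to a fixed order $r\ge1$. Our method uses $r=1$. Between evaluations it performs exact arithmetic operations and comparisons, and computes roots of univariate polynomials.

We call a set or a map \emph{definable} if it is globally subanalytic, identifying $\C$ with $\R^2$. We use the following facts; see~\cite{DM}.
\begin{itemize}
\item[(D1)] Semialgebraic sets are definable, as is the restriction of an analytic function to a compact semialgebraic subset of its domain. Anything described from definable objects by a first-order formula is definable.
\item[(D2)] The fibers of a definable set have a uniformly bounded number of connected components. A point can be chosen in each nonempty fiber by a definable map.
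\item[(D3)] In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, such that the function is $C^1$ and monotone on each interval.
\item[(D4)] A positive definable function of $t>0$ is at least $t^C$ for some $C$ and all small $t$.
\end{itemize}
We also use two facts from~\cite[Theorem~2.7.2 and Corollary~2.6.7]{BCR}.
\begin{itemize}
\item[(S1)] A closed semialgebraic set defined over the real algebraic numbers is a finite union of \emph{basic} sets $\{P_1\ge0,\dots,P_k\ge0\}$, where the polynomials have real algebraic coefficients.
\item[(S2)] If $\alpha,\beta\ge0$ are continuous semialgebraic functions on a compact semialgebraic set and $\alpha$ vanishes wherever $\beta$ does, then $\alpha^C\le C\beta$ for some $C$, provided $\alpha\le 1$. For general $\alpha$ this gives $\alpha\le C\beta^{1/C}$ wherever $\beta\le1$.
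\end{itemize}

\subsection{Active-Set Estimate}

Fix $\nu>0$ and let $\omega_i(x):=(u_i-x_i)^2/((\ell_i-x_i)^2+(u_i-x_i)^2)$. For $x\in X$, the estimate of~\cite{CDLL} is
\begin{align*}
{\cal L}(x,\mu)&:=\{i:\nabla_{x_i}L(x,\mu)>0,\ \ x_i-\ell_i\le\nu\,\omega_i(x)\,\nabla_{x_i}L(x,\mu)\},\\
{\cal U}(x,\mu)&:=\{i:\nabla_{x_i}L(x,\mu)<0,\ \ u_i-x_i\le-\nu\,(1-\omega_i(x))\,\nabla_{x_i}L(x,\mu)\}.
\end{align*}
We call Problem~\eqref{prob} \emph{regular} if it has a unique global minimizer $x^*$, the gradients of the equalities and of the active bounds are linearly independent at $x^*$ (LICQ), and all active bounds have nonzero multipliers (strict complementarity). For a regular problem, $\delta>0$ is an \emph{identification tolerance} if every $\delta$-solution satisfies
\begin{equation}\label{exact}
{\cal L}(x,\mu)=\{i:x_i^*=\ell_i\},\qquad{\cal U}(x,\mu)=\{i:x_i^*=u_i\}.
\end{equation}
This measures the identification neighborhood in terms of residuals. The next result shows that it shrinks at most polynomially as regularity is lost.

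\begin{proposition}\label{prop:radius}
Given an analytic family, let $\Sigma\subset\Theta$ be the closure of the set of parameters of nonregular members. There is $C$ such that, for every $\theta\notin\Sigma$, the number $\min\{1/2,\dist(\theta,\Sigma)\}^C$ is an identification tolerance.
\end{proposition}

{\it Proof} For $t\in(0,1/2]$, let $\delta(t)$ be the supremum of $0$ and of the numbers in $(0,1]$ that are identification tolerances for all $\theta$ with $\dist(\theta,\Sigma)\ge t$. This function is definable and nondecreasing. By (D4), it is enough to show that it is positive.

Otherwise there are $\theta_j\to\theta$, all at distance at least $t$ from $\Sigma$, and $\delta_j$-solutions $(x_j,\mu_j)$ of the members $\theta_j$ that violate~\eqref{exact}, with $\delta_j\to0$. Let $(x^*,\mu^*)$ be the optimal pair for $\theta$, and let ${\cal N}^*$ index its nonactive variables. By LICQ, $\nabla_{{\cal N}^*}h(x^*,\theta)$ has rank $p$. The implicit function theorem then gives feasible points for $\theta_j$ that tend to $x^*$. So every limit point of $\{x_j\}$ is a global minimizer for $\theta$, that is, $x_j\to x^*$. It follows that $\nabla_{{\cal N}^*}L(x_j,\mu_j)\to0$, and the rank condition gives $\mu_j\to\mu^*$. By strict complementarity and continuity, the estimates at $(x_j,\mu_j)$ equal the active sets of $x^*$ for large $j$.

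The same argument applies to the exact optimal pairs of the members $\theta_j$. At those pairs the estimates are the optimal active sets for $\theta_j$, by strict complementarity. Hence $(x_j,\mu_j)$ satisfies~\eqref{exact} for large $j$, a contradiction. \qed

\section{Subproblem Solution}\label{sec:sub}

In this section we minimize a member of an analytic family over $X$ by eliminating one variable at a time. The functions created by the elimination are never formed explicitly. They are available only through an \emph{oracle}. A call of \emph{order} $k$ and \emph{precision} $\lambda$ at $z\in D_2^m$ returns the Taylor coefficients at $z$ of total order at most $k$, each with error at most $E(\lambda)$.

Each routine below is specified by a finite table of integers and real algebraic numbers. Its loops have lengths fixed by the table and the input. If an instruction cannot be carried out, the routine returns a default value. So the bounds on the number of calls hold whatever the oracle answers.

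\subsection{Factor Computation}

We first show how to compute a polynomial factor of a holomorphic function. We work with the coefficients of the factor, so that clustered zeros cause no difficulty.

\begin{lemma}\label{lem:step}
For all integers $d,N\ge1$ there are integers $q_0\ge3$ and $C_0\ge2$ with the following property. Let $W$ and $V$ be monic of degree $d$, with $\|W-y^d\|_1\le1/2$ and $\|V-y^d\|_1\le1/2$. Let $G=UW$, where $U$ is holomorphic and $1/N\le|U|\le N$ on $D_4^1$. For $q\ge q_0$, let $P$ be the remainder of $G$ modulo $V^q$, and let $\tilde P$ be a polynomial with $|\tilde P-P|\le\eta\le1/C_0$ on the unit circle.

Then $|P|\le C_0$ and $\tilde P\ne0$ on the unit circle, and $\tilde P$ has exactly $d$ zeros inside it. The monic polynomial $V^+$ with these zeros satisfies
\begin{equation}\label{step}
\|V^+-W\|_1\le C_0\bigl(\|V-W\|_1^q+\eta\bigr).
\end{equation}
\end{lemma}

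{\it Proof} For $|y|\ge1$, both $|V(y)|$ and $|W(y)|$ lie between $|y|^d/2$ and $3|y|^d/2$. In particular their zeros are in $D_1^1$. Hermite's formula gives $G=P+V^qS$, where
\[
S(y)=\frac1{2\pi i}\int_{|\zeta|=7/2}\frac{G(\zeta)\,d\zeta}{V(\zeta)^q(\zeta-y)} .
\]
On the unit circle we have $|S|\le C$, $|V^qS|\le C(6/7)^q$ and $1/(2N)\le|G|\le 3N/2$. This bounds $P$. For large $q_0$ and $C_0$ it also gives $|\tilde P-G|\le1/(4N)$ there, and Rouch\'e's theorem gives the number of zeros.

The function $H:=V^+/\tilde P$ is holomorphic near the closed unit disc, and $|H|\le2^{d+2}N$ on the circle. For any $\psi$ holomorphic near that disc, the remainder modulo $W$ is
\[
\rem_W\psi(y)=\frac1{2\pi i}\int_{|\zeta|=1}\frac{\psi(\zeta)}{W(\zeta)}\,\frac{W(\zeta)-W(y)}{\zeta-y}\,d\zeta ,
\]
so $\|\rem_W\psi\|_1\le C\max_{|\zeta|=1}|\psi|$. Modulo $W$ we have $G\equiv0$ and $V\equiv V-W$. Therefore
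\[
V^+-W=\rem_W(H\tilde P)=\rem_W\bigl(H\,[\tilde P-P-(V-W)^qS]\bigr),
\]
and~\eqref{step} follows. \qed

\medskip
From now on, points of $\C^m$ are written as $(z,y)\in\C^{m-1}\times\C$ when one variable is singled out.

\begin{definition}
A function $G$ is \emph{$(d,N)$-prepared with scale $a>0$} if $G=aUW$ on $D_4^m$, where $U$ is holomorphic, $1/N\le|U|\le N$, and
\[
W(z,y)=y^d+\sum_{j<d}w_j(z)y^j,\qquad \sum_{j<d}|w_j(z)|\le e_0:=\frac1{2C_0},
\]
with $w=(w_j)$ holomorphic on $D_4^{m-1}$. For $d=0$ this means $W=1$.
\end{definition}

\begin{lemma}\label{lem:oracle}
For all $m,d,N\ge1$ there is a routine that takes $z\in D_2^{m-1}$, integers $k\ge0$, $\lambda\ge4$, $q\ge2$, and an oracle for $G$, and has the following properties.
\begin{itemize}
\item If $G$ is $(d,N)$-prepared with some scale $a\ge E(\lambda)$, it answers the call of order $k$ and precision $\lambda$ for $w$ at $z$.
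\item It makes at most $C(1+\lambda/\log q)$ calls of order at most $Cq$, and at most $d$ further calls of order at most $C(k+1)$. All have precision at most $C(\lambda+k+q)$.
\end{itemize}
\end{lemma}

{\it Proof} Replace $q$ by $\max\{q,q_0\}$. Let $\tau:=E(\lambda')$, where $\lambda'-\lambda$ is a large constant.

We first approximate $W(z,\cdot)$, starting from $V=y^d$. We keep any two zeros of $V$ either equal or at least $\tau$ apart. The remainder $P$ of $G(z,\cdot)$ modulo $V^q$ is a Hermite interpolant. It is determined by Taylor coefficients of order less than $dq$ at no more than $d$ points. Newton's divided differences show that errors in these coefficients are amplified by at most $(8/\tau)^{dq}$ on the unit circle. Since $a\ge\tau$, calls of precision $\lambda'+\lceil\log(Cq)\rceil$ give $\tilde P$ with $|\tilde P-P|\le a\tau$ on the circle.

We form $V^+$ from the zeros of $\tilde P$ in the unit disc. This does not require $a$, and Lemma~\ref{lem:step} applies to $G/a$. We then go through the zeros of $V^+$ in turn, replacing a zero by an earlier retained one whenever their distance is less than $\tau$. The result is the next $V$. If $e=\|V-W(z,\cdot)\|_1\le e_0$, the new error is at most
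\[
C_0e^q+C\tau\le\max\{e^{q-1},C_1\tau\}
\]
for a constant $C_1$. We may assume $C_1\tau\le e_0$. So the error stays at most $e_0\le1/4$, and the hypotheses of Lemma~\ref{lem:step} persist. After $\lceil\lambda'/\log(q-1)\rceil$ steps the error is at most $C_1\tau$.

We now fix this $V$ and compute the derivatives. Let $q':=\max\{q_0,2k+2\}$, and let $P_\zeta$ be the remainder of $G(\zeta,\cdot)$ modulo $V^{q'}$. It is holomorphic in $\zeta\in D_4^{m-1}$ and is bounded by $aC_0$ for $|y|=1$. Its Taylor polynomial in $\zeta-z$ of degree $q'-1$ is obtained, by the same interpolation, from at most $d$ calls of order $(d+1)q'$. With precision $\lambda'+\lceil\log(Cq')\rceil$, Cauchy's estimates show that the computed Taylor polynomial $\tilde P_\zeta$ satisfies
\[
|\tilde P_\zeta(y)-P_\zeta(y)|\le aC\tau^{q'}\qquad\text{for }\|\zeta-z\|\le\tau,\ |y|=1 .
\]
For these $\zeta$ we also have $\|V-W(\zeta,\cdot)\|_1\le C\tau\le\tau^{1/2}$. By Lemma~\ref{lem:step}, the factor $V_\zeta^+$ of $\tilde P_\zeta$ satisfies
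\[
\|V^+_\zeta-W(\zeta,\cdot)\|_1\le C\tau^{q'/2}\le C\tau^{k+1}.
\]
It is holomorphic in $\zeta$, because $\tilde P_\zeta$ has no zeros on the unit circle. By Cauchy's estimates, its Taylor coefficients at $z$ of order at most $k$ differ from those of $W$ by at most $C\tau\le E(\lambda)$. They are computed from $\tilde P_\zeta$ order by order, by solving linear systems, since $V_z^+$ and $\tilde P_z/V_z^+$ are coprime. \qed

\subsection{Choice of Coordinates}

A \emph{tame family} on $D_4^m$ is a definable family of tuples $g=(g_i)$, of fixed length, whose components are holomorphic on $D_4^m$, real at real points, and bounded by $1$. Its parameter set need not be compact. We put $a(g_i):=\sup_{D_3^m}|g_i|$. This number may be arbitrarily small. The next lemma shows that nothing degenerates after we divide by it.

\begin{lemma}\label{lem:compact}
In a tame family, the functions $g_i/a(g_i)$ with $g_i\not\equiv0$ have compact closure for locally uniform convergence on $D_3^m$, and this closure does not contain the zero function.
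\end{lemma}

{\it Proof} Compactness is Montel's theorem. For $v\in\C^m$ with $\|v\|=4$, consider $\psi(\zeta)=g_i(\zeta v)=\sum_k\psi_k\zeta^k$ on the unit disc. The level sets of these functions form a definable family. By (D2), there is $d\ge1$ such that each $\psi$ is constant or takes every value at most $d$ times. Cartwright's theorem~\cite[Chapter~2]{Hay} states that in this case
\[
|\psi(\zeta)|\le A(d)\,(1-|\zeta|)^{-2d}\max_{k\le d}|\psi_k| ,
\]
with $A(d)$ depending only on $d$. Cauchy's estimates give $|\psi_k|\le4^k\sup_{D_1^m}|g_i|$. Taking $|\zeta|\le3/4$, we obtain $a(g_i)\le C\sup_{D_1^m}|g_i|$. So every function in the closure has supremum at least $1/C$ on $D_1^m$. \qed

\medskip
A \emph{chart} consists of an invertible affine map $A$ with rational coefficients and $A(D_4^m)\subset D_2^m$, a set $J$ of components, an integer $N$, and degrees $d_i\ge0$ and signs $s_i=\pm1$ for $i\in J$. It is \emph{valid} for $g$ if, for each $i\in J$, the function $g_i\circ A=a(g_i)U_iW_i$ is $(d_i,N)$-prepared with scale $a(g_i)$, and $s_iU_i>0$ at real points.

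\begin{lemma}\label{lem:charts}
For a tame family with $m\ge1$ there is a finite list of charts with the following property. For every member $g$, every $J\subset\{i:g_i\not\equiv0\}$ and every $x\in I^m$, some listed chart with this $J$ is valid for $g$ and has $x\in A(I^m)$.

For each chart, the tuples $w$ of all coefficients of the $W_i$, taken over the members for which the chart is valid, form a tame family on $D_4^{m-1}$.
\end{lemma}

{\it Proof} Fix $J$, and let $\cal K$ be the product over $i\in J$ of the compact sets of Lemma~\ref{lem:compact}. Take $\gamma\in{\cal K}$ and $x\in I^m$. Choose a real vector $v\neq0$ at which the lowest homogeneous parts of the $\gamma_i$ at $x$ do not vanish. After shrinking $v$, there are $d_i$ and $N$ such that, for $|y|\le5$,
\[
x+yv\in D_2^m,\qquad \gamma_i(x+yv)=y^{d_i}U_i^0(y),\qquad 2/N\le|U_i^0(y)|\le N/2 .
\]
Let $A_0(z,y):=x+yv$. For $(\tilde\gamma,A)$ near $(\gamma,A_0)$ and $z\in D_4^{m-1}$, the function $\tilde\gamma_i(A(z,\cdot))$ has exactly $d_i$ zeros in $|y|<5$. Their power sums are integrals over $|y|=5$. Hence the monic polynomial $W_i$ with these zeros is holomorphic in $z$, is real at real points, and tends uniformly to $y^{d_i}$ as $(\tilde\gamma,A)\to(\gamma,A_0)$. By the maximum principle, $U_i:=(\tilde\gamma_i\circ A)/W_i$ tends uniformly to $U_i^0$.

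Choose a rational invertible $A$ close to $A_0$, with $x$ in the interior of $A(I^m)$, and let $s_i$ be the sign of $U_i^0(0)$. This chart serves a neighborhood of $(\gamma,x)$. Finitely many such neighborhoods cover ${\cal K}\times I^m$.

For the last assertion, note that $W_i(z,\cdot)$ is the only monic polynomial of degree $d_i$, within $e_0$ of $y^{d_i}$, such that
\[
|W_i(z,y)|/N\le|g_i(A(z,y))|/a(g_i)\le N|W_i(z,y)|\qquad\text{for }|y|<4 .
\]
If such a polynomial exists for all $z\in D_4^{m-1}$, it is holomorphic in $z$, by the same contour integrals. So both validity and the coefficients are described by first-order formulas, and (D1) applies. \qed

\subsection{Variable Elimination}

We can now solve systems of inequalities. The routine does not determine which chart is valid, but tries all of them. We put $\kappa:=\lceil\lambda^{1/n}\rceil$.

\begin{proposition}\label{prop:feas}
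For every tame family on $D_4^m$, $0\le m\le n$, there is a routine that takes integers $\lambda\ge4$ and $2\le q\le\kappa$ and an oracle for $g$, and returns at most $C$ points of $I^m$. If $g$ belongs to the family and $g\ge0$ at some point of $I^m$, then $g\ge-E(\lambda)$ at one of the returned points.

For $m=0$ the routine makes no calls. For $m\ge1$ it makes at most
\[
C\Bigl(\frac\lambda{\log\lambda}\Bigr)^{m-1}\frac\lambda{\log q}\ \text{ calls of order}\le Cq
\quad\text{and}\quad
C\Bigl(\frac\lambda{\log\lambda}\Bigr)^{m-1}\text{ further calls of order}\le C\kappa ,
\]
all of precision at most $C\lambda$.
\end{proposition}

{\it Proof} We use induction on $m$. For $m=0$ the routine returns the only point of $I^0$. Let $m\ge1$, and consider a chart from Lemma~\ref{lem:charts}. Given a real vector $w$ of coefficients, let $W_i^w$, $i\in J$, be the corresponding monic polynomials of degrees $d_i$. Let $S$ be the set of pairs $(z,w)$, with $z\in I^{m-1}$ and $\|w\|\le1$, for which some $y\in[-1,1]$ satisfies
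\begin{equation}\label{witness}
A(z,y)\in I^m,\qquad s_iW_i^w(y)\ge0\quad(i\in J).
\end{equation}
This is a compact semialgebraic set defined over the rationals. We discard the chart if $S$ is empty. Otherwise we write $S$ as a finite union of basic sets by (S1). For each of them, with polynomials $P_j$, the tuples
\[
g'(z):=\bigl(P_j(z,w(z))/C\bigr)_j
\]
form a tame family on $D_4^{m-1}$, by Lemma~\ref{lem:charts}.

For each chart and each basic set, we do the following. We run the routine for $g'$ with $\lambda'=\lambda+C'$, where $C'$ is a large constant, and with $q'=\lceil(\lambda')^{1/n}\rceil$. For each returned point $z$, we compute a real approximation $\tilde w$ of $w(z)$ with precision $\lambda'$. We find a point $(\hat z,\hat w)\in S$ nearest to $(z,\tilde w)$, together with a number $\hat y$ satisfying~\eqref{witness} for it. This is a semialgebraic problem of fixed size. We return $A(\hat z,\hat y)\in I^m$.

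The calls for $g'$ are answered through calls for $w$, and these through Lemma~\ref{lem:oracle} with the given $q$. Composition with the fixed maps $P_j$ and $A$ amplifies errors in Taylor coefficients of order at most $k$ by at most $C^{k+1}$. So precision $C\lambda$ suffices throughout, and we always use precision at least $\lambda$. Since $\log q'\ge(\log\lambda)/n$, the induction hypothesis gives at most $C(\lambda/\log\lambda)^{m-1}$ calls for $w$ in all, of order at most $C\kappa$. Lemma~\ref{lem:oracle} now gives the stated counts.

Suppose that $g(x)\ge0$ for some $x\in I^m$, and let $J:=\{i:a(g_i)>E(\lambda)\}$. The components outside $J$ are at least $-E(\lambda)$ on all of $I^m$. Take a valid chart with this $J$ and with $x=A(z^0,y^0)$, $(z^0,y^0)\in I^m$. For this chart, all calls for $w$ are answered correctly. Moreover $(z^0,w(z^0))\in S$, so $g'(z^0)\ge0$ for one of the basic sets.

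By induction, one of the points $z$ obtained for that basic set satisfies $g'(z)\ge-E(\lambda')$. By (S2), the distance from $(z,w(z))$ to $S$ is at most $CE(\lambda')^{1/C}$. Since $w$ is Lipschitz on $I^{m-1}$ with a uniform constant, we get $\|w(\hat z)-\hat w\|\le CE(\lambda')^{1/C}$. For $i\in J$ it follows that
\[
g_i(A(\hat z,\hat y))=a(g_i)\,|U_i(\hat z,\hat y)|\;s_iW_i(\hat z,\hat y)\ge-CE(\lambda')^{1/C}.
\]
The last constants do not depend on $C'$, so the right-hand side is at least $-E(\lambda)$ when $C'$ is large. \qed

\subsection{Bound-Constrained Minimization}

\begin{proposition}\label{prop:box}
For every analytic family of objective functions $\varphi$ on $X$ there is a routine that, given $\lambda\ge4$, uses at most $C\,\Phi(\lambda)$ evaluations and returns $x\in X$ with
\[
R(x,\nabla\varphi(x))\le E(\lambda),\qquad\varphi(x)\le\min_X\varphi+E(\lambda).
\]
\end{proposition}

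{\it Proof} Let $\tau:=E(\lambda+1)$. Divide $X$ into congruent boxes, each the image of $I^n$ under an affine map that takes the closure of $D_5^n$ into $\Omega$. For each of these boxes, each partition $({\cal L},{\cal U},{\cal N})$ of the indices, and a level $v$, consider the system
\[
\varphi\le v,\qquad x_i\le\ell_i,\ \nabla_i\varphi\ge0\ \ (i\in{\cal L}),\qquad x_i\ge u_i,\ \nabla_i\varphi\le0\ \ (i\in{\cal U}),\qquad\pm\nabla_i\varphi\ge0\ \ (i\in{\cal N}).
\]
With $v$ in a bounded interval, and after division by a constant, these systems are tame families on $D_4^n$. If $v\ge\min_X\varphi$, a global minimizer solves one of them. Apply Proposition~\ref{prop:feas} to each system, with $q=2$ and with $\lambda+C$ in place of $\lambda$, and evaluate at the returned points. If $v\ge\min_X\varphi$, one of them satisfies
\begin{equation}\label{test}
R(x,\nabla\varphi(x))\le\tau,\qquad\varphi(x)\le v+\tau .
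\end{equation}
We call this procedure a \emph{round}, and say that it succeeds if it finds such a point.

A call of order $k$, of any precision, costs at most $(k+2)^n$ evaluations: apply the discrete Fourier transform to the values of $\varphi$ on a small enough torus around the point. Since $\kappa^n\le C\lambda$, a round costs at most $C(\lambda/\log\lambda)^{n-1}(\lambda+\kappa^n)\le C\,\Phi(\lambda)$ evaluations.

Start with $v=\varphi(\ell)$, so that the first round succeeds. After a success at $x$, run a new round with $v=\varphi(x)-2\tau$. At the first failure, return the last point found. It satisfies $\varphi(x)-2\tau<\min_X\varphi$, and $2\tau\le E(\lambda)$.

It remains to bound the number of rounds. The values found decrease by at least $\tau$ each time, and they belong to
\[
Y:=\{\varphi(x):x\in X,\ R(x,\nabla\varphi(x))\le\tau\}.
\]
By (D2), we can choose a point $x(v)$ as in this definition for each value $v\in Y$, definably in $(\theta,\tau,v)$. For each $i$, this point satisfies
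\[
|\nabla_i\varphi(x)|\le\tau,\qquad\text{or}\qquad x_i-\ell_i\le\tau,\qquad\text{or}\qquad u_i-x_i\le\tau .
\]
By (D2) and (D3), $Y$ is a union of at most $C$ points and intervals such that, on each interval, every $x_i(v)$ is $C^1$ and monotone and one fixed alternative holds for it. The length of such an interval is $\sum_i\int\nabla_i\varphi\,dx_i$. In each term, either the integrand or the variation of $x_i$ is at most $\tau$, and the other is at most $C$. So each interval has length at most $C\tau$, and there are at most $C$ rounds. We include this bound in the table of the routine. \qed

\section{The Algorithm}\label{sec:alg}

The routine of Proposition~\ref{prop:box} depends on the family only through its table. There are countably many tables. Let $\Pi_1,\Pi_2,\dots$ list the corresponding routines in a fixed order. The algorithm runs the first few of them and keeps the best stationary point.

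\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{center}\textbf{Elimination Augmented Lagrangian Method (E-ALM)}\end{center}
\textbf{Given} $\bar\mu_{\min}<\bar\mu_{\max}$, $x_0\in X$, $\bar\mu_0\in[\bar\mu_{\min},\bar\mu_{\max}]^p$, and a nondecreasing sequence of positive integers $\{N_k\}$.

\smallskip
\textbf{For} $k=0,1,\dots$
\begin{enumerate}
\item \textbf{Set} $\lambda_k=2^{k+2}$, $\eps_k=E(\lambda_k)$ and $\varphi_k=\eps_kL_a(\cdot,\bar\mu_k;\eps_k)$.
\item \textbf{Run} $\Pi_1,\dots,\Pi_{N_k}$ on $\varphi_k$ with input $\lambda_k+1$. Abort a routine if it asks for a point outside $\Omega$ or for more than $N_k\Phi(\lambda_k+1)$ evaluations.
\item Among the outputs $x\in X$ with $R(x,\nabla\varphi_k(x))\le\eps_k^2$, \textbf{choose} $x_{k+1}$ with the least value of $\varphi_k$. If there is none, set $x_{k+1}=x_k$.
\item \textbf{Set} $\mu_{k+1}=\bar\mu_k+(2/\eps_k)h(x_{k+1})$, and let $\bar\mu_{k+1}$ be its projection onto $[\bar\mu_{\min},\bar\mu_{\max}]^p$.
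\item \textbf{Report} ${\cal L}(x_{k+1},\mu_{k+1})$ and ${\cal U}(x_{k+1},\mu_{k+1})$.
\end{enumerate}
\textbf{End for}
}}
\medskip

\begin{theorem}\label{thm:upper}
Fix an analytic family and the safeguards $\bar\mu_{\min},\bar\mu_{\max}$. There is an integer $N^*$ such that, for every sequence $\{N_k\}$ with $\sup_kN_k\ge N^*$, there are constants $k_0$ and $C$ with the following property. For $\delta>0$, let $k(\delta):=k_0+\lceil\log\lambda(\delta)\rceil$. Then, on every feasible member and from every starting pair:
\begin{itemize}
\item $(x_{k+1},\mu_{k+1})$ is a $\delta$-solution for all $k\ge k(\delta)$;
\item iterations $0,\dots,k(\delta)$ of E-ALM use at most $C\,N_{k(\delta)}^2\,\Phi(\lambda(\delta))$ evaluations in $\Omega$.
\end{itemize}
In particular, for a constant sequence $N_k=N\ge N^*$, the cost is $O(\Phi(\lambda(\delta)))$, uniformly over the family.
\end{theorem}

{\it Proof} The functions $\eps L(x,\bar\mu)+\sum_ih_i(x)^2$ form one analytic family, with parameters
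\[
(\theta,\bar\mu,\eps)\in\Theta\times[\bar\mu_{\min},\bar\mu_{\max}]^p\times[0,1].
\]
It contains every $\varphi_k$. Let $N^*$ exceed both the index of the routine given by Proposition~\ref{prop:box} for this family and the constant in its cost. When $N_k\ge N^*$, that routine is run to completion and its output passes the test in Step~3. Hence
\[
R(x_{k+1},\nabla\varphi_k(x_{k+1}))\le\eps_k^2,\qquad\varphi_k(x_{k+1})\le\min_X\varphi_k+\eps_k^2\le\eps_kf^*+\eps_k^2 .
\]
Since $f$, $h$ and $\bar\mu_k$ are uniformly bounded, the second relation gives $\|h(x_{k+1})\|\le C\eps_k^{1/2}$. It then gives
\[
f(x_{k+1})\le f^*+\eps_k-\bar\mu_k^Th(x_{k+1})\le f^*+C\eps_k^{1/2}.
\]
Also $\nabla\varphi_k(x_{k+1})=\eps_k\nabla_xL(x_{k+1},\mu_{k+1})$, and $R(x,v)\le R(x,\eps v)/\eps$ for $0<\eps\le1$. So the stationarity residual of the Lagrangian is at most $\eps_k$.

Thus $(x_{k+1},\mu_{k+1})$ is a $C\eps_k^{1/2}$-solution. Choose $k_0$ so that $N_k\ge N^*$ and $C\eps_k^{1/2}\le E(\lambda_k-2)$ for $k\ge k_0$. For $k\ge k(\delta)$ we have $\lambda_k-2\ge\lambda(\delta)$, which proves the first assertion.

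Iteration $k$ costs at most $CN_k^2\Phi(\lambda_k)$ evaluations. Since $\Phi(\lambda_{k+1})\ge2\Phi(\lambda_k)$ and $\lambda_{k(\delta)}\le C\lambda(\delta)$, summation gives the second assertion. \qed

\medskip
An unbounded sequence $\{N_k\}$ needs no information about the family, and the extra factor can grow as slowly as we wish. For a constant sequence, the remaining work is polynomial in $\lambda=\lambda(\delta)$, if computing the roots of a polynomial counts as one operation. Indeed, it consists of repeated squaring, interpolation, linear algebra and root finding in size $\lambda^{O(1)}$, and semialgebraic problems of fixed size.

\begin{corollary}\label{cor:id}
Fix an analytic family and run E-ALM with $N_k=N\ge N^*$. On a regular member with identification tolerance $\delta$, all active sets reported after the first $C\,\Phi(\lambda(\delta))$ evaluations are exact. For $\theta\notin\Sigma$, this holds after
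\[
C\,\Phi\bigl(\lambda(\min\{1/2,\dist(\theta,\Sigma)\})\bigr)
\]
evaluations. The algorithm uses neither $\delta$ nor $\Sigma$.
\end{corollary}

{\it Proof} Combine Theorem~\ref{thm:upper} with Proposition~\ref{prop:radius}, noting that $\lambda(t^C)\le\lambda(t)+\lceil\log C\rceil$. \qed

\section{Lower Bound Analysis}\label{sec:lower}

In this section $X=I^n$ and $\Omega=D_2^n$. An algorithm is any deterministic rule that, given the tolerance and the previous answers, chooses the next point of $\Omega$ and reports a pair of index sets. No limit is put on its computations. An algorithm that stops keeps its last report.

We construct equations $v_1=\dots=v_n=0$ such that $v_j$ can be observed only where the preceding equations hold to very high accuracy. Solving the first equation takes on the order of $\lambda$ evaluations. Solving each further one takes on the order of $\lambda/\log\lambda$ observations, and the preceding equations must be solved again for each of them.

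\subsection{The Hard Instances}

Let $\cal A$ be the space of bounded holomorphic functions on $D_3^n$ that are real at real points, with the supremum norm. Let $Z$ denote a collection of elements $v_j-x_j$ $(1\le j\le n)$ and $M_{ji}$ $(1\le i<j\le n+1)$ of $\cal A$, and let $\|Z\|$ be the largest of their norms. For $\theta\in[-1,1]^{n+1}$, define
\begin{equation}\label{hard}
h_j:=\theta_jv_j+\sum_{i<j}M_{ji}h_i\quad(1\le j\le n),\qquad g:=\theta_{n+1}+\sum_{i\le n}(1+M_{n+1,i})h_i^2 .
\end{equation}
We always have $\|Z\|\le1/(4n)$. Then $|h_j|\le5$ on $D_3^n$, and Cauchy's estimates give
\begin{equation}\label{lip}
\tfrac34\|z-z'\|\le\|v(z)-v(z')\|\le\tfrac54\|z-z'\|\qquad(z,z'\in\Omega).
\end{equation}
The map $x\mapsto x-v(x)$ is a contraction of $X$, so $v$ has a unique zero $x^\circ\in X$, and $\|x^\circ\|\le1/4$.

For an integer $\lambda$, we use the values
\begin{equation}\label{scales}
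\eta_j:=E((2n+2j)\lambda),\qquad\theta_j:=E((2n+2j+1)\lambda)\qquad(1\le j\le n+1),
\end{equation}
and we put $T:=\lfloor c_1\Phi(\lambda)\rfloor$, where $c_1:=1/(3(4n+4)^{n-1}\log(r+2))$.

\begin{lemma}\label{lem:adv}
Let $\|Z_0\|\le1/(8n)$ and $0<\gamma\le1/(8n)$, and let $\lambda$ be large in terms of $n$, $r$ and $\gamma$. Consider a deterministic rule that chooses $T$ points of $\Omega$, receiving after each the derivatives of $h$ and $g$ of orders $0,\dots,r$. There are $Z^+$ and $Z^-$ within $\gamma$ of $Z_0$ such that the two instances with data $(Z^\pm,\theta_1,\dots,\theta_n,\pm\theta_{n+1})$ have the same $h$, give the same answers, and satisfy $\|h\|>\eta_{n+1}$ at all $T$ points.
\end{lemma}

{\it Proof} Put $c:=\gamma/(T+1)$, $K:=2(r+1)T$ and $\beta:=(n+1)\log\lambda$. Note that $T\le\lambda^n$, and that $K$ and $1/c$ are polynomial in $\lambda$.

\emph{The answers.} We start from $Z_0$ and modify it as the queries arrive. Each query $z$ adds two \emph{entries}, $z$ and $\bar z$, to a list, also when they coincide. We may assume that no listed point is queried again. An entry is \emph{$j$-eligible} if $|h_i|\le\eta_j$ there for all $i<j$. Every entry is $1$-eligible, and a $(j+1)$-eligible entry is $j$-eligible. We ensure that every $j$-eligible entry $z$, $j\le n$, satisfies
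\begin{equation}\label{product}
|v_j(z)|\ge\frac c2\prod_{z'}\Bigl(\frac{\|z-z'\|}{15}\Bigr)^{r+1},
\end{equation}
where $z'$ runs over the $j$-eligible entries of earlier queries.

Given a new query $z$, we treat $j=1,\dots,n$ in turn, doing nothing if $z$ is not $j$-eligible. Otherwise, for each earlier $j$-eligible query $z'$, choose a real linear form $\psi$, with $|\psi(x)|\le\|x\|$, such that
\[
|\psi(z-z')|\ge\|z-z'\|/3,\qquad|\psi(z-\bar z')|\ge\|z-\bar z'\|/3 .
\]
If the two norms are attained at coordinates $a$ and $b$, one of $x_a$, $x_b$ and $(x_a+x_b)/2$ works, since each inequality fails for at most one of the three. Let $Q\in\cal A$ be the product of the factors $[\psi(x-z')\psi(x-\bar z')/25]^{r+1}$. Then $\|Q\|\le1$, and $|Q(z)|$ is at least the product in~\eqref{product}.

For each earlier query $z'$ that is not $j$-eligible, choose $i<j$ with $|h_i(z')|>\eta_j$. Multiply together the factors
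\[
\bigl[(1-h_i(x)/h_i(z'))(1-h_i(x)/h_i(\bar z'))\bigr]^{r+1}.
\]
Expanding, we write this product as $1+\sum_{i<j}B_ih_i$, where $B_i\in\cal A$ and $\|B_i\|\le(1+5/\eta_j)^K\le1/\theta_j$.

If $|v_j(z)|<c|Q(z)|/2$, we add $cQ$ to $v_j$ and $\theta_jcQB_i$ to each $M_{ji}$. After this, \eqref{product} holds at $z$, and at $\bar z$ by symmetry. The change in $h_j$ is
\[
\theta_jcQ\Bigl(1+\sum_{i<j}B_ih_i\Bigr),
\]
which vanishes, with its derivatives up to order $r$, at all earlier entries. By~\eqref{hard}, all earlier answers remain correct. The functions $h_1,\dots,h_{j-1}$ and the values of $v_j$ at earlier $j$-eligible entries do not change. So eligibility and~\eqref{product} are preserved. We answer the query after treating $j=n$. Each query changes $Z$ by at most $c$. Let $Z^+$ be the final data, to which $v$ and $h$ now refer.

\emph{Two consequences.} If $z$ is $(j+1)$-eligible, then $\theta_j|v_j(z)|\le2\eta_{j+1}\le\theta_j^2$ by~\eqref{hard}. Hence
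\begin{equation}\label{deep}
|v_j(z)|\le E((2n+1)\lambda).
\end{equation}
Next, let $z$ be $j$-eligible with $|v_j(z)|\le E(t)$, where $t\ge\lambda$. Then the product in~\eqref{product} is not empty, and its nearest entry $z'$ satisfies $(c/2)(\|z-z'\|/15)^K\le E(t)$. Since $2^\beta/K\to\infty$, this gives $\|z-z'\|\le E(t-\beta+1)$. By~\eqref{lip}, we have found an earlier $j$-eligible entry with
\begin{equation}\label{back}
\|z-z'\|\le E(t-\beta),\qquad|v_j(z')|\le E(t-\beta).
\end{equation}

\emph{Counting entries.} Let $t_j:=(2n-2j+1)\lambda$. We claim that, for $1\le j\le n$, the closed ball of radius $E(t_j)$ around any $(j+1)$-eligible entry $z$ contains at least
\begin{equation}\label{count}
\frac{\lambda}{\log(r+2)}\Bigl(\frac\lambda{4\beta}\Bigr)^{j-1}
\end{equation}
entries.

For $j=1$, let $z_1,\dots,z_m$ be, in order of time, the entries that can be reached from $z$ by steps of length at most $E(t_1)/(2T)$ between entries. They lie in the ball, and every other entry is farther than $E(t_1)/(2T)$ from each of them. Let $\alpha_k:=-\log|v_1(z_k)|$, which is positive and finite. We show that
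\begin{equation}\label{growth}
\alpha_k\le2^{2n\lambda}+(r+1)\sum_{i<k}\alpha_i .
\end{equation}
This is clear if $\alpha_k<\alpha_i+1$ for some $i<k$. Otherwise~\eqref{lip} gives $\|z_k-z_i\|\ge2^{-\alpha_i}/4$ for all $i<k$. Taking logarithms in~\eqref{product}, we get
\[
\alpha_k\le\log(2/c)+K\bigl(2^{t_1}+\log(60T)\bigr)+(r+1)\sum_{i<k}\alpha_i ,
\]
which implies~\eqref{growth}. So the quantity $2^{2n\lambda}+\sum_{i\le k}\alpha_i$ grows by a factor of at most $r+2$ at each step. By~\eqref{deep}, it ends above $2^{(2n+1)\lambda}$. Hence $m\ge\lambda/\log(r+2)$.

For $j\ge2$, define the \emph{depth} $t$ of a $j$-eligible entry with $|v_j|<1$ by $|v_j|=E(t)$. The depth of $z$ is at least $t_j+\lambda$, by~\eqref{deep}. Starting from $z$, apply~\eqref{back} as long as the depth is at least $t_j+2\beta$. Each step goes back in time, so the process stops within $T$ steps. The depth drops by at most $\beta$ per step. It therefore visits every half-open interval of length $\beta$ contained in $[t_j+2\beta,t_j+\lambda]$.

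Taking alternate intervals, we find at least $\lambda/(4\beta)$ entries that are $j$-eligible, have depth at most $t_j+\lambda$, and differ pairwise in depth by at least $1$. Their values of $|v_j|$ differ by at least $E(t_j+\lambda)/2$. By~\eqref{lip}, the balls of radius $E(t_{j-1})=E(t_j+2\lambda)$ around them are disjoint. These balls lie within $T\,E(t_j+\beta)+E(t_{j-1})\le E(t_j)$ of $z$. The claim follows by induction.

For $j=n$, the number~\eqref{count} equals $3c_1\Phi(\lambda)$, while there are only $2T$ entries. So no entry is $(n+1)$-eligible. That is, $\|h\|>\eta_{n+1}$ at all $T$ points.

\emph{The second instance.} For each query $z'$, choose $i$ with $|h_i(z')|>\eta_{n+1}$, and form the same product as before with $h_i^2$ in place of $h_i$. It has the form $1+\sum_iB_ih_i^2$, where $2\theta_{n+1}\|B_i\|\le2\theta_{n+1}(1+25/\eta_{n+1}^2)^K\le c$. Define $Z^-$ by subtracting $2\theta_{n+1}B_i$ from each $M_{n+1,i}$. Together with the change of sign of $\theta_{n+1}$, this changes $g$ by $-2\theta_{n+1}(1+\sum_iB_ih_i^2)$, which affects no answer. Both $Z^+$ and $Z^-$ are within $(T+1)c=\gamma$ of $Z_0$. \qed

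\subsection{Optimality of the Method}

We state the lower bound for a countable collection of algorithms. It thus allows finitely many integer or rational parameters to be tuned to the family, as in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
For all $n,r\ge1$ there is $c_2>0$ with the following property. For any countable collection of deterministic algorithms there are two analytic families on $X=I^n$, with $\Omega=D_2^n$ and $n+2$ parameters, such that each algorithm in the collection satisfies each of the following statements for arbitrarily small values of $\delta$.
\begin{itemize}
\item[(a)] The first family has a member with $f=0$ and a unique feasible point, which is interior and satisfies LICQ, such that $\|h\|>\delta$ at the first $\lfloor c_2\Phi(\lambda(\delta))\rfloor$ points chosen by the algorithm.
\item[(b)] The second family has a regular member with $p=0$ and identification tolerance $\delta$, satisfying the strong second-order sufficient condition, such that the sets reported after $\lfloor c_2\Phi(\lambda(\delta))\rfloor$ evaluations are not its optimal active sets.
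\end{itemize}
This holds even if $\delta$ is given to the algorithm.
\end{theorem}

{\it Proof} Take a large $\lambda$ and put $\delta:=E((4n+4)\lambda)$. Then $\lfloor c_2\Phi(\lambda(\delta))\rfloor\le T$ for $c_2:=c_1/(4n+4)^n$. We first construct one instance for one algorithm, by applying Lemma~\ref{lem:adv}. Throughout, $C$ depends only on $n$. By~\eqref{hard} and~\eqref{lip},
\begin{equation}\label{eb}
\|h(x)\|\ge\tfrac45\theta_n\|v(x)\|\ge\tfrac12\theta_n\|x-x^\circ\|\qquad(x\in X).
\end{equation}
So $x^\circ$ is the only zero of $h$ in $X$, and $\nabla h(x^\circ)$ is nonsingular. Since $\delta<\eta_{n+1}$, the problem with $f=0$ and constraints $h$ is as required in (a).

For (b), let $f:=bg$, where $b(x):=\sum_i(1-x_i)$, and write $\vartheta:=\theta_{n+1}$. Note that $\delta\le\vartheta^3$. The two instances of Lemma~\ref{lem:adv} give the same answers, and hence lead to the same report.

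In the instance with sign $+$, we have $g\ge\vartheta$ on $X$. The unique global minimizer is $(1,\dots,1)$, with value $0$. Any $\delta$-solution has $b(x)\le\vartheta^2$, and so
\[
\nabla_if(x)=-g(x)+b(x)\nabla_ig(x)\le-\vartheta/2,\qquad1-x_i\le\vartheta^2\le\nu\vartheta/4
\]
for large $\lambda$. Since $1-\omega_i(x)\ge1/2$, all indices are in $\cal U$. All multipliers at the minimizer are nonzero, and the second-order condition is vacuous.

In the instance with sign $-$, we have $f^*\le f(x^\circ)\le-3\vartheta/4$. So any $\delta$-solution has $g(x)<0$. By~\eqref{eb}, it satisfies $\|x-x^\circ\|\le3\vartheta^{1/2}/\theta_n\le\theta_n^3$. Also by~\eqref{eb}, the matrix
\[
\nabla^2f(x^\circ)=2b(x^\circ)\sum_i(1+M_{n+1,i}(x^\circ))\nabla h_i(x^\circ)\nabla h_i(x^\circ)^T
\]
has all eigenvalues at least $\theta_n^2/C$. The third derivatives of $f$ are bounded by $C$ on $X$. Hence $f$ is strongly convex on the ball of radius $\theta_n^3$ around $x^\circ$. So the global minimizer is unique and interior, with positive definite Hessian. Any $\delta$-solution has $\|x\|\le1/2$ and $\|\nabla f(x)\|\le\delta$, so both estimates are empty.

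Both instances are therefore regular with identification tolerance $\delta$, and their optimal active sets differ. We choose one for which the report is wrong.

It remains to put infinitely many such instances into one family. We do so separately for (a) and (b). Assign an algorithm to each stage $s=1,2,\dots$, so that each algorithm occurs infinitely often. Let $\pi_s$ be a real polynomial with $\pi_s(1/s)=1$ and $\pi_s(1/s')=0$ for $s'<s$. Choose $\gamma_s>0$ with $\gamma_s\max_{t\in\C,\,|t|\le2}|\pi_s(t)|\le2^{-s}/(8n)$. At stage $s$, carry out the construction above with
\[
Z_0=\sum_{s'<s}\pi_{s'}(1/s)\,Y_{s'},\qquad\gamma=\gamma_s,\qquad\lambda\ge s ,
\]
and write the data of the chosen instance as $Z_0+Y_s$.

The series $Z(t):=\sum_s\pi_s(t)Y_s$ converges uniformly for $|t|\le2$, and $\|Z(t)\|\le1/(8n)$. Through~\eqref{hard}, it defines an analytic family with parameters $(t,\theta)\in[0,1]\times[-1,1]^{n+1}$. The terms after the $s$th vanish at $t=1/s$, so this family contains the instance of every stage. \qed

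\medskip
Part (a) shows that the cost of finding a $\delta$-solution does not come from asking for global optimality. It is already needed to find an approximately feasible point of a problem with a single, nondegenerate solution.

\section{Conclusions}\label{sec:concl}

For deterministic black-box methods with complex evaluations, the best bound that holds uniformly on each analytic family has order $\lambda^n/(\log\lambda)^{n-1}$, where $\lambda=\lambda(\delta)$ is of the order of $\log\log(1/\delta)$. This is true for computing a $\delta$-solution of a feasible problem, and for identifying the optimal active set of a regular problem with identification tolerance $\delta$. A safeguarded augmented Lagrangian method, with a large enough integer parameter, attains the bound. In this model, the unknown size of the identification neighborhood affects the cost only through a power of its double logarithm.

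We do not know whether the upper bound holds with evaluations at real points only, or whether the lower bound holds for randomized methods. It would also be useful to have explicit constants for concrete families, such as those built from polynomials and exponentials.

\end{document}
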